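\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Wd}{\mathbb{W}^{\Diamond}}
\newcommand{\Amax}{\|A\|_{\max}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\spec}{spec}

\title{When Elliptical Tapers Attain the Best Leakage Exponent of a Narrow Parallelogram Subband}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how little energy an $N\times N$ taper with unit gain at the origin can leak out of a parallelogram subband centered there. The least leakage is exponentially small in $N$. We consider its exponent when $N\to\infty$ first and the subband then shrinks. In one dimension the Dolph--Chebyshev taper attains the best exponent. We determine all parallelograms for which its elliptical version does. Outside an explicit family on which a one-dimensional bound is tight, the answer is arithmetic: it is decided by the orbit of a rotation of the circle. For a square sheared by $t\in(0,\sqrt2)$, an elliptical taper is optimal if and only if $t=2\sin(\pi/4m)$ for an integer $m\ge2$. For a rotated square it is optimal at every angle. For the largest eigenvalue of the time- and band-limiting operator, we settle the same question for almost every parallelogram, and we find the exact exponent for rhombi that are symmetric about the axes.
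\end{abstract}

\begin{IEEEkeywords}
Multi-dimensional signals, parallelogram subbands, eigenvalues, Dolph--Chebyshev tapers, spectral leakage
\end{IEEEkeywords}

\section{Introduction}

A basic task in spectral estimation and array design is to find a taper, that is, a finite array whose spectrum is concentrated in a given band. In one dimension (1-D), the most concentrated taper is the first discrete prolate spheroidal sequence (DPSS). Its leakage is exponentially small, and the exponent is known \cite{fuchs,slepian5}. The explicit Dolph--Chebyshev taper \cite{dolph} has the same exponent.

In two dimensions (2-D), the shape of the band matters. Extending the multiband theory of Zhu and Wakin \cite{zhu}, Li, Huang, Liu and Wang \cite{li} studied rectangular and parallelogram subbands. For rectangles they used the Kronecker structure of the operator to show that the leading eigenvalues are exponentially close to $1$. A parallelogram couples the two dimensions, and for it they bounded only the number of intermediate eigenvalues.

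Much sharper counts are now available \cite{israel,kulikov}. In the continuous setting, Kulikov and Dam Larsen \cite{kulikov} also show that the eigenvalues approach $1$ at most exponentially fast, with an unspecified exponent. Finski \cite{finski} expresses exponents of this kind, for Toeplitz operators, through plurisubharmonic envelopes. These works do not evaluate the exponent of a parallelogram. In practice, 2-D tapers are often obtained by substituting a low-order trigonometric polynomial into a 1-D design \cite{tseng,mcclellan,coleman}, and the simplest substitutions give an elliptical main lobe.

In this paper, we ask whether anything is lost by inscribing such a lobe in a parallelogram. An ellipse leaves the corners of the subband unused, so one might expect a loss whenever it touches all four sides. The answer turns out to depend on the arithmetic of the contact angles. We work with square arrays and one subband, and we let $N\to\infty$ before the subband shrinks. Our contributions are the following.
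\begin{itemize}
\item For tapers with unit gain at the center of the subband, we give a necessary and sufficient condition for an elliptical taper to attain the best exponent. It covers every parallelogram.
\item In the same normalization, we show that rotating a square subband does not change the best exponent. Among the shears $t\in(0,\sqrt2)$, elliptical tapers are optimal exactly along the sequence $t=2\sin(\pi/4m)$. In particular, they are not optimal for the unit shear.
\item For the largest eigenvalue of the operator of \cite{li}, we decide for almost every parallelogram whether an elliptical taper attains the exponent. We also compute the exponent for rhombi symmetric about the axes.
\end{itemize}

We remark that the reduction to plurisubharmonic functions follows a known principle \cite{finski}. The new step is to decide when the elliptical candidate is extremal. For this we use a gluing argument in the spirit of Rossi's local maximum principle \cite{rossi} and the Berger--Coburn--Lebow model of commuting isometries \cite{bcl}. The curves that prove optimality are of the type studied by Agler and McCarthy \cite{agler}. The eigenvalue ladder in the proof rests on the theory of two projections \cite{halmos}, and similar ladders occur for double affine Hecke algebras of rank one \cite{oblomkov}.

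Section~\ref{sec:1d} recalls the 1-D case, and Section~\ref{sec:2d} sets up the 2-D problem. Section~\ref{sec:main} states the results, and Section~\ref{sec:end} lists what remains open. The proofs are in the appendices.

We write $|x|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Amax=\max_{k,l}|A_{kl}|$. The symbols $\D$ and $\T$ denote the open unit disc and the unit circle. A \emph{symmetry} is a self-adjoint unitary operator. The constant $C$ may change from line to line.

\section{Preliminaries on 1-D Tapers}\label{sec:1d}

Let $\lambda^{(0)}_{N,W}$ be the largest eigenvalue of the $N\times N$ matrix with entries $\sin(2\pi W(m-n))/(\pi(m-n))$. Then $1-\lambda^{(0)}_{N,W}$ is the least fraction of its energy that a taper of length $N$ can have outside $[-W,W]$.

\begin{lemma}[\cite{slepian5}]
For fixed $W\in(0,\frac12)$,
\[
\lim_{N\to\infty}\frac{-\log(1-\lambda^{(0)}_{N,W})}{N}=2\arccosh\frac1{\cos\pi W}.
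\]
\end{lemma}

The right side is $2\pi W(1+O(W^2))$, so we measure exponents in units of $2\pi NW$. Let $T_n$ be the Chebyshev polynomial of degree $n$. The Dolph--Chebyshev taper has the response $T_{N-1}(\cos\pi f/\cos\pi W)$. This is bounded by $1$ outside the band and equals $\cosh((N-1)\arccosh(1/\cos\pi W))$ at $f=0$. Hence it has the same exponent as the first DPSS.

\section{Tapers for a Parallelogram Subband}\label{sec:2d}

Let $A$ be an invertible real $2\times2$ matrix, and put
\[
P=\{x\in\R^2:\|Ax\|_\infty\le1\},\qquad \Omega=\R^2\setminus\operatorname{int}P.
\]
The subband is $\Wd=WP$, where $W>0$ is small enough that $\Wd\subset[-\frac14,\frac14]^2$. The stopband is $\mathbb S=[-\frac12,\frac12]^2\setminus\Wd$. A taper $\bm y\in\C^{N\times N}$ has the response $\tilde y(f)=\sum_n\bm y[n]e^{-2\pi\ii\langle f,n\rangle}$, where $n\in\{0,\dots,N-1\}^2$. The time- and band-limiting operator of \cite{li} is
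\[
\mathcal B_{N,\Wd}(\bm y)[m]=\sum_n\bm y[n]\int_{\Wd}e^{2\pi\ii\langle f,m-n\rangle}\,df.
\]
The leakage of $\bm y$ is
\[
\mathcal L(\bm y)=\langle\bm y-\mathcal B_{N,\Wd}(\bm y),\bm y\rangle=\int_{\mathbb S}|\tilde y(f)|^2\,df.
\]
We minimize it at unit gain and at unit energy:
\[
L_{N,\Wd}=\min_{\tilde y(0)=1}\mathcal L(\bm y),\qquad
1-\lambda^{(0)}_{N,\Wd}=\min_{\|\bm y\|_F=1}\mathcal L(\bm y).
\]
Here $\lambda^{(0)}_{N,\Wd}$ is the largest eigenvalue of $\mathcal B_{N,\Wd}$.

To define elliptical tapers, take $c\in(-1,1)$ and let
\[
Q_c(f)=\tfrac{1+c}2\cos\pi(f_1+f_2)+\tfrac{1-c}2\cos\pi(f_1-f_2).
\]
The \emph{elliptical taper} with parameter $c$ has the response
\begin{equation}\label{eq:ell}
e^{-\pi\ii(N-1)(f_1+f_2)}\,T_{N-1}\Big(Q_c(f)\big/\sup_{\mathbb S}|Q_c|\Big).
\end{equation}
The parity of $T_{N-1}$ makes this the response of an $N\times N$ array. For $c=0$ it is the design of Tseng and Cheng \cite{tseng}.

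The largest $\rho$ for which the ellipse $x_1^2+2cx_1x_2+x_2^2\le\rho^2$ lies in $P$ is $r_c=\min_{k=1,2}g_k(c)^{-1/2}$, where
\[
g_k(c)=\frac{A_{k1}^2-2cA_{k1}A_{k2}+A_{k2}^2}{1-c^2}.
\]
On $[-\frac12,\frac12]^2$ we have $|Q_c|<1$ except at the origin. A Taylor expansion there gives $\sup_{\mathbb S}|Q_c|=1-\frac12\pi^2W^2r_c^2+O(W^4)$. Thus \eqref{eq:ell} has sidelobe level $1$, and its peak, at the origin, is $\cosh\big(\pi(N-1)W(r_c+O(W^2))\big)$. By \eqref{eq:nik} below, the squared sidelobe level and the leakage agree up to powers of $N$. So in either normalization the taper has the exponent $r_c$ as $W\to0$. Since $r_c\to0$ as $|c|\to1$, there is a best elliptical exponent
\[
r(A)=\max_{|c|<1}r_c .
\]

\section{Main Result}\label{sec:main}

The results come in four parts. We first identify the best exponents over all tapers. We then give the criterion for $r(A)$ to be the best exponent at unit gain, and apply it to sheared and rotated squares. Finally, we return to the largest eigenvalue.

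\subsection{Leakage Exponents for Parallelogram Subbands}

Let $\mathcal U$ be the class of plurisubharmonic (psh) functions $u$ on $\C^2$ such that
\[
u\le0\ \text{ on }\Omega,\qquad u(z)\le C_u+\|\im z\|_1\ \text{ on }\C^2
\]
for some constant $C_u$. Define
\[
E_0(A)=\sup_{u\in\mathcal U}u(0),\qquad E(A)=\sup_{u\in\mathcal U}\ \sup_{x\in\R^2}u(x).
\]

\begin{lemma}\label{lem:basic}
For every invertible $A$,
\[
r(A)\le E_0(A)\le E(A)\le1/\Amax .
\]
If $r(A)<1/\Amax$, then there are angles $\alpha_1,\alpha_2,\beta_1,\beta_2$ such that
\begin{equation}\label{eq:angles}
A_{kl}=\rho^{-1}\cos(\beta_k-\alpha_l),\qquad k,l\in\{1,2\},
\end{equation}
with $\rho=r(A)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:basic}.
\end{proof}

\begin{theorem}\label{thm:exp}
Fix $A$ and $W$ with $\Wd\subset[-\frac14,\frac14]^2$. Then $2WE\le\frac12$, and as $N\to\infty$,
\begin{align*}
E_0-o(1)&\le\frac{-\log L_{N,\Wd}}{2\pi NW}\le\frac{E_0}{1-2WE}+o(1),\\
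E-o(1)&\le\frac{-\log(1-\lambda^{(0)}_{N,\Wd})}{2\pi NW}\le\frac{E}{1-2WE}+o(1).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:exp}.
\end{proof}

Thus $E_0$ and $E$ are the best exponents of a narrow subband at unit gain and at unit energy. We say that \emph{an elliptical taper is optimal at unit gain} if $E_0(A)=r(A)$.

\subsection{Optimality of Elliptical Tapers at Unit Gain}

If $r(A)=1/\Amax$, Lemma~\ref{lem:basic} shows that an elliptical taper is optimal. Every other matrix has the form \eqref{eq:angles} with $\rho=r(A)$, so the next theorem completes the classification. Given angles as in \eqref{eq:angles}, put
\[
\alpha=\alpha_2-\alpha_1,\quad \beta=\beta_2-\beta_1,\quad \psi=\beta_1+\beta_2-\alpha_1-\alpha_2,
\]
and for $n=0,1,2,\dots$ put
\begin{equation}\label{eq:Dn}
\begin{aligned}
D_n={}&\big[\cos((2n+1)\psi)-\cos(\alpha+\beta)\big]\\
&\cdot\big[\cos(\alpha-\beta)-\cos((2n+1)\psi)\big].
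\end{aligned}
\end{equation}
We say that the \emph{orbit condition} holds if either all $D_n$ are positive, or the first $D_n$ that is not positive equals zero.

\begin{theorem}\label{thm:main}
Let $A$ be invertible and of the form \eqref{eq:angles} for some $\rho>0$. Then $E_0(A)\ge r(A)\ge\rho$. Moreover, $E_0(A)=\rho$ if and only if the orbit condition holds.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

In words, one follows the numbers $\cos\psi,\cos3\psi,\cos5\psi,\dots$. They must stay strictly between $\cos(\alpha+\beta)$ and $\cos(\alpha-\beta)$, either forever or until one of them lands exactly on an endpoint.

\subsection{Sheared and Rotated Squares}

\begin{theorem}\label{thm:shear}
1. Let $A=\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$. If $0<t<\sqrt2$, then $r(A)=\sqrt{1-t^2/4}$, and $E_0(A)=r(A)$ if and only if
\[
t=2\sin\frac{\pi}{4m}\quad\text{for an integer }m\ge2 .
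\]
If $t\ge\sqrt2$, then $r(A)=E_0(A)=E(A)=1/t$.

2. If $A$ is a rotation matrix, then $E_0(A)=r(A)=1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:shear}.
\end{proof}

For example, elliptical tapers are optimal at unit gain for $t=2\sin(\pi/8)\approx0.765$ and for $t=\sqrt2$, but for no shear in between.

\subsection{The Largest Eigenvalue}

Since $E\ge E_0$, a taper that is not optimal at unit gain also misses the exponent of $1-\lambda^{(0)}_{N,\Wd}$. This settles the eigenvalue question outside a null set. The second part below shows that exceptions do occur.

\begin{theorem}\label{thm:eig}
1. If $r(A)=1/\Amax$, then $E(A)=r(A)$. For Lebesgue almost every other $A$, we have $E(A)>r(A)$.

2. Let $A=\left(\begin{smallmatrix}a&b\\a&-b\end{smallmatrix}\right)$ with $a,b>0$, so that $P$ is the rhombus $a|x_1|+b|x_2|\le1$. Then
\[
E(A)=r(A)=(a^2+b^2)^{-1/2}<1/\Amax .
\]
\end{theorem}
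\begin{proof}
See Appendix~\ref{ap:eig}.
\end{proof}

Both classes in part 1 have nonempty interior. The first contains every $A$ near $\operatorname{diag}(1,\frac12)$, as the choice $c=A_{12}/A_{11}$ shows. The second contains a neighborhood of each rhombus in part 2, because $r$ is continuous.

\section{Conclusion}\label{sec:end}

We have classified the narrow parallelogram subbands for which an elliptical taper attains the best leakage exponent at unit gain. Two questions remain open. When the orbit condition fails, we prove that the best exponent is strictly larger, but we do not compute it. We also do not know whether $E=E_0$ always holds. For this reason, optimality for the shears $2\sin(\pi/4m)$ and for general rotations is proved only at unit gain.

\appendices

\section{Proof of Lemma~\ref{lem:basic}}\label{ap:basic}

We use the Phragm\'en--Lindel\"of principle in the following form. If $\phi$ is subharmonic on $\C$ and $\phi(w)\le C+\tau|\im w|$, then in each half-plane $\phi(w)-\tau|\im w|$ is at most the Poisson integral of $\phi|_{\R}$. All our upper bounds on $E_0$ and $E$ come from the next lemma.

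\begin{lemma}\label{lem:curve}
Let $\Sigma(w)\subset\C^2$ be nonempty finite sets that depend continuously on $w\in\C$ and have an algebraic graph. Suppose that $\Sigma(w)\subset\Omega$ for real $w$, and that $\|\im z\|_1\le|\im w|+C$ for all $w$ and all $z\in\Sigma(w)$. Then $u(z)\le|\im w|$ for all $u\in\mathcal U$ and $z\in\Sigma(w)$.
\end{lemma}
\begin{proof}
The graph has no isolated points. Near any $w_0$ it is therefore a finite union of Puiseux branches $t\mapsto(w_0+t^k,z(t))$, with $z$ holomorphic. Hence $\phi(w)=\max_{\Sigma(w)}u$ is subharmonic. It is nonpositive on $\R$ and at most $C+|\im w|$ everywhere. So $\phi(w)\le|\im w|$.
\end{proof}

Suppose that an axis-parallel line $x+\R e_l$ lies in $\Omega$ outside the segment $x+[-h,h]e_l$. Lemma~\ref{lem:curve}, with $\Sigma(w)=\{x\pm\sqrt{h^2+w^2}\,e_l\}$ and $w\in\ii[0,h]$, gives
\begin{equation}\label{eq:line}
u\le h\quad\text{on this line, for every }u\in\mathcal U .
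\end{equation}
If $|A_{kl}|=\Amax$, every line in direction $e_l$ has this property with $h=1/\Amax$. Thus $E\le1/\Amax$.

For $\rho\ge0$ define
\[
\kappa_\rho(z)=\Big|\re\sqrt{\rho^2-z_1^2-z_2^2}\Big| .
\]
This function is continuous and psh, and it vanishes at real $x$ with $|x|\ge\rho$. The identity
\begin{equation}\label{eq:sqrt}
2(\re\sqrt\omega)^2=|\omega|+\re\omega
\end{equation}
gives $\kappa_\rho(z)^2\le\rho^2+|\im z|^2$. Let $c$ attain $r=r(A)$, and choose unit vectors $a_1,a_2\in\R^2$ with $\langle a_1,a_2\rangle=c$. Then $\kappa_r(z_1a_1+z_2a_2)$ belongs to $\mathcal U$ and equals $r$ at the origin. Thus $r\le E_0$.

It remains to prove \eqref{eq:angles}. We have
\begin{equation}\label{eq:gprime}
g_k'(c)=-\frac{2(A_{k1}-cA_{k2})(A_{k2}-cA_{k1})}{(1-c^2)^2}.
\end{equation}
If $g_1(c)\ne g_2(c)$ at the optimal $c$, the larger one, $g_k$, has a local minimum there. Then \eqref{eq:gprime} gives $r^{-2}=g_k(c)=A_{kl}^2$ for some $l$, so $r\ge1/\Amax$. Hence $r<1/\Amax$ forces $g_1(c)=g_2(c)=r^{-2}$. Define $b_k\in\R^2$ by $\langle b_k,a_l\rangle=rA_{kl}$. Then $|b_k|^2=r^2g_k(c)=1$. Take $\alpha_l$ and $\beta_k$ to be the arguments of $a_l$ and $b_k$.

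\section{Proof of Theorem~\ref{thm:exp}}\label{ap:exp}

The point $e_1/\Amax$ lies in $P$, so $WE\le W/\Amax\le\frac14$. In this appendix, $C$ does not depend on $N$.

\subsection{Lower Bounds}

We use the following case of the Ohsawa--Takegoshi theorem \cite{ohsawa}. If $\varphi$ is psh on $\C^2$ and $\varphi(x_0)$ is finite, there is an entire function $G$ with $G(x_0)=e^{\varphi(x_0)}$ and
\[
\int_{\C^2}|G|^2e^{-2\varphi}(1+|z-x_0|^2)^{-3}\le C_0,
\]
where $C_0$ is an absolute constant.

Take $u\in\mathcal U$, $x_0\in P$ and $0<\eta<u(x_0)$. For real $x$ and $v$, the Phragm\'en--Lindel\"of principle on the line $x+\C v$ gives
\[
u(x+\ii v)\le\|v\|_1+\frac1\pi\int_{\R}\frac{u(x+tv)}{1+t^2}\,dt .
\]
The set $(1+\eta)\Omega$ has positive distance from $P$. So there is $\delta>0$ such that $u\le\eta$ at all complex points within distance $\delta$ of it.

Let $G$ correspond to $\varphi=\tau u$, where $\tau>0$. The mean value inequality on balls of radius $\delta$ gives
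\begin{align*}
|G(z)|&\le Ce^{C\tau}(1+|z|)^3e^{\tau\|\im z\|_1}&&\text{on }\C^2,\\
|G(x)|&\le C(1+|x|)^3e^{\tau\eta}&&\text{on }(1+\eta)\Omega .
\end{align*}
Put
\[
H(z)=G(z)\prod_{l=1}^2\Big(\frac{\sin(z_l-x_{0,l})}{z_l-x_{0,l}}\Big)^5
\]
and $F(f)=H((1+\eta)f/W)$. Then $F$ is integrable, and $|F(f)|\le Ce^{\tau\eta}\prod_l(1+|f_l|)^{-2}$ outside $\Wd$. By the Paley--Wiener theorem, the Fourier transform of $F$ is supported in the square of half-side $(1+\eta)(\tau+5)/(2\pi W)$. Choose $\tau$ so that this equals $\lfloor(N-1)/2\rfloor$. Then $\tau=\pi NW/(1+\eta)+O(1)$.

By Poisson summation, $\sum_{k\in\mathbb Z^2}F(f+k)$ is, up to a unimodular factor, the response of an $N\times N$ taper $\bm y$. It satisfies $|\tilde y|\le Ce^{\tau\eta}$ on $\mathbb S$. At $f_0=Wx_0/(1+\eta)$ it satisfies
\[
N\|\bm y\|_F\ge|\tilde y(f_0)|\ge e^{\tau u(x_0)}-Ce^{\tau\eta}.
\]
So its exponent at unit energy is at least $(u(x_0)-\eta)/(1+\eta)$. If $x_0=0$, the same holds at unit gain. Let $\eta\to0$ and take the supremum over $u$ and, at unit energy, over $x_0$.

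\subsection{Upper Bounds}

Let $\bm y\ne0$ and $\sigma=\sup_{\mathbb S}|\tilde y|$. Let $g$ be a trigonometric polynomial of period $1$ and degree below $N$, and let $I$ be an interval of length $\frac18$. Videnskii's inequality \cite{borwein} states that $\max_I|g'|\le CN^2\max_I|g|$. It implies $\max_I|g|^2\le CN^2\int_I|g|^2$.

Each point of $\mathbb S$ is a corner of an axis-parallel square of side $\frac18$ that misses $\Wd+\mathbb Z^2$. Indeed, one extends the square in the directions in which a violated constraint of $\Wd$ stays violated. Applying the last inequality in each variable gives
\begin{equation}\label{eq:nik}
\mathcal L(\bm y)\le\sigma^2\le CN^4\mathcal L(\bm y).
\end{equation}

The function
\[
u_1(z)=\frac1{\pi NW}\log\frac{|e^{\pi\ii(N-1)W(z_1+z_2)}\tilde y(Wz)|}{\sigma}
\]
is psh and satisfies the growth condition of $\mathcal U$. It is nonpositive on $\Omega$, except possibly on the copies $P+k/W$ with $0\ne k\in\mathbb Z^2$. These copies have distance at least $1/(2W)$ from $P$. Let $M=\max_{\R^2}u_1\ge0$. For each $x_0\in P$, it follows that
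\[
u(z)=\frac{u_1(z)+2WM\,\kappa_{1/(2W)}(z-x_0)-M}{1+2WM}
\]
belongs to $\mathcal U$. Also $u(x_0)=u_1(x_0)/(1+2WM)$.

If $M>0$, then by periodicity it is attained at some $x_0\in P$. In all cases we get $M\le E(1+2WM)$, that is, $M\le E/(1-2WE)$. The choice $x_0=0$ then gives $u_1(0)\le E_0(1+2WM)\le E_0/(1-2WE)$. Finally,
\[
\|\bm y\|_F\le\sigma e^{\pi NWM},\qquad|\tilde y(0)|=\sigma e^{\pi NWu_1(0)}.
\]
Together with \eqref{eq:nik}, this proves both upper bounds.

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

\subsection{Normalization and Certificates}

Both $r$ and $E_0$ are monotone in $P$ and scale linearly under dilations of $P$. In particular, they are continuous in $A$, and we may assume $\rho=1$. Since $A$ is invertible, $\sin\alpha\sin\beta\ne0$.

Let $a_l$ and $b_k$ be the real unit vectors with arguments $\alpha_l$ and $\beta_k$. Throughout this appendix we use $z_1a_1+z_2a_2$ as the new variable and call it $z$ again. Then
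\[
P=\{x:|\langle x,b_k\rangle|\le1,\ k=1,2\}.
\]
The norm $\|\cdot\|_1$ becomes the norm $\|\cdot\|_*$ whose unit ball is the convex hull of $\pm a_1,\pm a_2$. The unit disc lies in $P$, so $E_0\ge r\ge1$.

We identify a \emph{real} vector $(x_1,x_2)$ with $x_1+\ii x_2$, and set
\[
\mathsf A=\{\pm e^{\ii\alpha_1},\pm e^{\ii\alpha_2}\},\qquad \mathsf B=\{\pm e^{\ii\beta_1},\pm e^{\ii\beta_2}\}.
\]
A unit vector $x$ satisfies $\|x\|_*\le1$ only if $x\in\mathsf A$. It lies in $\Omega$ only if $x\in\mathsf B$. For $z\in\C^2$ we write $Z=z_1+\ii z_2$ and $Z'=z_1-\ii z_2$.

A \emph{certificate} consists of a unitary $U$ and a symmetry $S$ on a Hilbert space, together with a vector $v\ne0$, such that with $V=\ii US$,
\begin{equation}\label{eq:cert}
\begin{gathered}
\spec U\subset\mathsf A,\qquad\spec V\subset\mathsf B,\\
Sv=-v,\qquad SU^*v=U^*v .
\end{gathered}
\end{equation}
The next two subsections prove that $E_0=1$ implies the orbit condition. The last two prove the converse.

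\subsection{Equality Gives a Certificate}

Assume $E_0=1$.

\emph{Step 1: the contact set.} Define
\[
u_*(z)=\max\Big\{\|\im z\|_*,\ \max_{(x,h)}\kappa_h(z-x)\Big\}.
\]
The inner maximum runs over the compact family of closed discs in $P$, with center $x$ and radius $h\ge0$. The function $u_*$ is continuous, belongs to $\mathcal U$, and satisfies $u_*\ge\kappa_1$.

For $(p,q)\in\D^2$, define $z=z(p,q)$ and $s$ by
\[
Z=\frac{2p}{1+pq},\qquad Z'=\frac{2q}{1+pq},\qquad s=\frac{1-pq}{1+pq}.
\]
Then $s^2=1-ZZ'$ and $\re s=(1-|pq|^2)/|1+pq|^2>0$, so $\kappa_1(z)=\re s$. Thus $z$ determines $s$, and then $(p,q)=(Z,Z')/(1+s)$. The map is therefore biholomorphic onto an open subset of $\C^2$.

The real vector $\im z$ is identified with $(Z-\overline{Z'})/(2\ii)$. This gives
\begin{equation}\label{eq:dir}
\frac{\im z}{\re s}=-\ii(\nu_1p-\nu_2\bar q),
\end{equation}
where
\[
\nu_1=\frac{1-|q|^2}{1-|pq|^2},\qquad\nu_2=\frac{1-|p|^2}{1-|pq|^2}.
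\]
Note that $\nu_1,\nu_2\in[0,1]$ and $\nu_1+|q|^2\nu_2=1$. The contact set is
\[
\mathcal Z=\{(p,q)\in\D^2:u_*(z(p,q))=\re s\}.
\]
On $\mathcal Z$, the vector \eqref{eq:dir} has $\|\cdot\|_*$-norm at most $1$.

\emph{Step 2: its boundary.} Call $(p,q)\in\T^2$ \emph{allowed} if
\[
pq=1\Rightarrow p\in\mathsf B\qquad\text{and}\qquad pq=-1\Rightarrow\ii p\in\mathsf A .
\]
Let $\mathcal Z'$ be the set of limit points of $\mathcal Z$ on the topological boundary of $\D^2$. Take $(p,q)\in\mathcal Z'$.
\begin{itemize}
\item Suppose $pq=1$. Then $z$ tends to the real unit vector $p$, and $s\to0$. So $u_*(p)=0$. Since $u_*>0$ on the interior of $P$, we get $p\in\mathsf B$.
\item Suppose $pq=-1$. Then $-\bar q=p$, so \eqref{eq:dir} tends to $-\ii p$. Hence $\ii p\in\mathsf A$.
\item Suppose $|p|=1>|q|$. Again \eqref{eq:dir} tends to $-\ii p$, so $\ii p\in\mathsf A$. The limits $z$ and $s$ are finite, and $u_*(z)=\re s>0$. We have $Z-p=ps$ and $Z'-\bar p=-\bar ps$. If $x$ denotes the real vector $p$, then \eqref{eq:sqrt} gives, for every $h>0$,
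\[
\kappa_h(z-x)=\big|\re\sqrt{h^2+s^2}\big|>\re s .
\]
So $x$ is not interior to $P$, that is, $p\in\mathsf B$. The whole circle $\{p\}\times\T$ is therefore allowed.
\item Suppose $|q|=1>|p|$. The conjugation $z\mapsto\bar z$ acts as $(p,q)\mapsto(\bar q,\bar p)$. It preserves $\mathcal Z$ and the allowed set. By the previous case, $\bar q\in\mathsf B$ and the circle $\T\times\{q\}$ is allowed.
\end{itemize}
Let $\Gamma$ be the union of $\mathcal Z'\cap\T^2$ and the finitely many circles that arise in the last two cases. It is a compact set of allowed points.

\emph{Step 3: a representing measure.} We claim that every polynomial $g(p,q)$ satisfies
\begin{equation}\label{eq:hull}
\re g(0,0)\le\sup_\Gamma\re g .
\end{equation}
If not, after adding a constant we have $\re g<0$ on $\Gamma$ and $\re g(0,0)>0$. The maximum principle on the discs bounded by the above circles gives $\re g<0$ on all of $\mathcal Z'$. So $\mathcal Z\cap\{\re g\ge0\}$ is compact in $\D^2$. It lies in $\Delta=t\D^2$ for some $t\in(0,1)$.

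On the compact set $\partial\Delta\cap\{\re g\ge0\}$, the continuous function $u_*-\re s$ is positive. Hence $\re(s+\epsilon g)<u_*$ on $\partial\Delta$ for small $\epsilon>0$. Put
\[
u=\begin{cases}\max\{u_*,\re(s+\epsilon g)\}&\text{on }z(\Delta),\\ u_*&\text{elsewhere}.\end{cases}
\]
This function is psh. The set $z(\overline\Delta)$ is compact, and it misses $\Omega$ because $\kappa_1>0$ on it. So $u\in\mathcal U$. But $u(0)\ge1+\epsilon\re g(0,0)>1$, which contradicts $E_0=1$.

This proves \eqref{eq:hull}. By the Hahn--Banach and Riesz theorems, there is a probability measure $\mu$ on $\Gamma$ with $\int g\,d\mu=g(0,0)$ for all polynomials $g$.

\emph{Step 4: the operators.} We now apply the construction of \cite{bcl}. Let $\mathcal H$ be the closure of the polynomials in $L^2(\mu)$. Put $\zeta=pq$, $\mathcal E_p=\mathcal H\ominus p\mathcal H$ and $\mathcal E_q=\mathcal H\ominus q\mathcal H$. Multiplication by $p$ and by $q$ is isometric, so
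\[
\mathcal E:=\mathcal H\ominus\zeta\mathcal H=\mathcal E_q\oplus q\mathcal E_p=p\mathcal E_q\oplus\mathcal E_p .
\]
Define a unitary $V$ on $\mathcal E$ by $V(e+qe')=pe+e'$, for $e\in\mathcal E_q$ and $e'\in\mathcal E_p$. Let $\Pi$ be the projection of $\mathcal E$ onto $\mathcal E_q$.

The spaces $\zeta^n\mathcal E$, $n\in\mathbb Z$, are mutually orthogonal in $L^2(\mu)$. We identify their closed span with $L^2(\T;\mathcal E)$. Since $p(e+qe')=pe+\zeta e'$, multiplication by $p$ acts on this space as the unitary-valued function
\[
\Phi(\zeta)=V\big(\Pi+\zeta(I-\Pi)\big).
\]
Multiplication by $\bar p$ then acts as $\Phi(\zeta)^*$. Hence, for every continuous $\chi$ on $\T^2$, multiplication by $\chi(\zeta,p)$ acts as $\chi(\zeta,\Phi(\zeta))$.

Take $\chi(\zeta,p)=\operatorname{dist}((p,\zeta\bar p),\Gamma)$, which vanishes $\mu$-almost everywhere. Then $\chi(\zeta,\Phi(\zeta))=0$ for almost every $\zeta$, and by norm continuity for every $\zeta$. All points of $\Gamma$ are allowed, so
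\[
\spec\Phi(1)\subset\mathsf B,\qquad\spec(\ii\Phi(-1))\subset\mathsf A .
\]

Put $S=I-2\Pi$ and $U=\ii\Phi(-1)=-\ii VS$. Then $\ii US=V=\Phi(1)$. Let $v$ be the constant function $1$. It lies in $\mathcal E_p\cap\mathcal E_q$ because $\mu$ represents the origin. Hence $Sv=-v$, $Sq=q$ and $Vq=v$. It follows that $U^*v=\ii q$ is fixed by $S$. This proves \eqref{eq:cert}.

\subsection{A Certificate Gives the Orbit Condition}

Put $R=U^{-2}V^2=-U^{-1}SUS$. By \eqref{eq:cert}, $R$ fixes $U^*v$. Also $SRS=R^{-1}$. So the set of eigenvalues of $R$ contains $1$ and is closed under conjugation.

By the spectral conditions, there are symmetries $J$ and $J'$ with
\begin{equation}\label{eq:XY}
\begin{aligned}
U^2&=e^{\ii(\alpha_1+\alpha_2)}X,& X&=\cos\alpha+\ii J\sin\alpha,\\
V^2&=e^{\ii(\beta_1+\beta_2)}Y,& Y&=\cos\beta+\ii J'\sin\beta .
\end{aligned}
\end{equation}
Then $R=e^{\ii\psi}G$ with $G=X^{-1}Y$, and
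\begin{equation}\label{eq:G}
G+G^*=2\cos\alpha\cos\beta+(JJ'+J'J)\sin\alpha\sin\beta .
\end{equation}
Write
\[
c_n=\frac{\cos((2n+1)\psi)-\cos\alpha\cos\beta}{\sin\alpha\sin\beta},
\]
so that $D_n=(1-c_n^2)\sin^2\alpha\sin^2\beta$.

Suppose that $Gh=e^{-\ii(2n+1)\psi}h$ for a unit vector $h$. This holds for $n=0$, since $R$ has the eigenvalue $1$. By \eqref{eq:G}, $(JJ'+J'J)h=2c_nh$. The commutator $K=JJ'-J'J$ satisfies $K^*K=4-(JJ'+J'J)^2$. Therefore $\|Kh\|^2=4(1-c_n^2)$, and so $D_n\ge0$.

If $D_n>0$, then $Kh\ne0$. The operator $K$ anticommutes with $J$ and $J'$, so $KG=XY^{-1}K$. Equivalently, $X^{-1}KG=G^{-1}X^{-1}K$. Thus $X^{-1}Kh$ is an eigenvector of $G$ with the eigenvalue $e^{\ii(2n+1)\psi}$. Then $R$ has the eigenvalue $e^{\ii(2n+2)\psi}$, and hence also its conjugate. So $G$ has the eigenvalue $e^{-\ii(2n+3)\psi}$.

By induction, $D_n\ge0$ whenever $D_0,\dots,D_{n-1}$ are positive. This is the orbit condition.

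\subsection{A Finite-Dimensional Certificate Gives Equality}

Let $U,S,v$ be a certificate on a finite-dimensional space. From $V=\ii US$ we get $U^*V+V^*U=UV^*+VU^*=0$. Hence the matrices
\[
wU+V,\qquad wU^*+V^*
\]
commute for every $w\in\C$, and their product is $(1+w^2)I$. Let $\Sigma(w)$ be the set of $z\in\C^2$ for which $(Z,Z')$ is a joint eigenvalue of this pair. Its graph is algebraic. It depends continuously on $w$, as joint eigenvalues of commuting matrices do. We check the other hypotheses of Lemma~\ref{lem:curve}.

Let $z\in\Sigma(w)$, with a unit joint eigenvector $h$. Then $z=w\xi+\xi'$, where $\xi$ and $\xi'$ are the real vectors identified with $\langle Uh,h\rangle$ and $\langle Vh,h\rangle$. The vector $\xi$ lies in the convex hull of $\mathsf A$. So $\|\im z\|_*\le|\im w|$.

If $w$ is real, then $z$ is real and $|z|^2=ZZ'=1+w^2$. Moreover, $\|(V-Z)h\|=\|wUh\|=|w|$. Since $V$ is normal, some $b\in\mathsf B$ satisfies $|z-b|\le|w|$. Expanding the square gives $\langle z,b\rangle\ge1$. Thus $z\in\Omega$.

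Finally, \eqref{eq:cert} gives
\begin{align*}
(\ii U+V)v&=\ii U(I+S)v=0,\\
(\ii U^*+V^*)v&=\ii(I-S)U^*v=0 .
\end{align*}
So $0\in\Sigma(\ii)$, and Lemma~\ref{lem:curve} yields $E_0\le1$.

\subsection{The Orbit Condition Gives Equality}

We build $X$ and $Y$ of the form \eqref{eq:XY} as direct sums of blocks, and put $R=e^{\ii\psi}X^{-1}Y$.

If $D_n>0$, choose $2\times2$ reflections $J,J'$ with $JJ'+J'J=2c_nI$. Then $X^{-1}Y$ has determinant $1$ and, by \eqref{eq:G}, trace $2\cos((2n+1)\psi)$. On this block, $R$ has the eigenvalues $e^{-2\ii n\psi}$ and $e^{2\ii(n+1)\psi}$.

If $D_n=0$, then \eqref{eq:Dn} lets us choose scalars $J,J'\in\{\pm1\}$ with $X^{-1}Y=e^{-\ii(2n+1)\psi}$. On this block, $R=e^{-2\ii n\psi}$.

Under the orbit condition, one of three cases occurs.
\begin{enumerate}
\item $D_0,\dots,D_{m-1}>0$ and $D_m=0$ for some $m\ge0$. Take the blocks $n=0,\dots,m$. The eigenvalues of $R$ are $e^{2\ii k\psi}$, $-m\le k\le m$.
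\item All $D_n$ are positive and $e^{2\ii m\psi}=1$ for some $m\ge1$. Take the blocks $n=0,\dots,m-1$. The eigenvalues of $R$ are $e^{2\ii k\psi}$, $-m<k\le m$.
\item All $D_n$ are positive and $\psi/\pi$ is irrational.
\end{enumerate}

In the first two cases, $R$ fixes a vector $v_0\ne0$, and conjugate eigenvalues have equal multiplicities. Let $S_0$ be a symmetry that exchanges conjugate eigenspaces and is the identity on those of $\pm1$. Then $S_0RS_0=R^{-1}$ and $S_0v_0=v_0$. Hence $S_1=-RS_0$ is a symmetry with $S_1v_0=-v_0$.

Put $U_0=e^{\ii(\alpha_1+\alpha_2)}X$ and $V_0=e^{\ii(\beta_1+\beta_2)}Y=U_0R$. Define
\[
U=\begin{pmatrix}0&U_0\\I&0\end{pmatrix},\quad
S=\begin{pmatrix}S_0&0\\0&S_1\end{pmatrix},\quad
v=\begin{pmatrix}0\\v_0\end{pmatrix}.
\]
Then $U^2=U_0\oplus U_0$ and $(\ii US)^2=V_0\oplus S_0V_0S_0$, which gives the spectral conditions in \eqref{eq:cert}. Also $Sv=-v$, and $U^*v=(v_0,0)^T$ is fixed by $S$. This is a finite-dimensional certificate, so $E_0=1$.

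In the third case, the angles $(2n+1)\psi$ are dense modulo $2\pi$. The inequalities $|c_n|<1$ then give $1+|\cos\alpha\cos\beta|\le|\sin\alpha\sin\beta|$, so $\cos\alpha=\cos\beta=0$. For such $\alpha$ and $\beta$ we have $D_n=\sin^2((2n+1)\psi)\ge0$, and the orbit condition holds for every $\psi$. An arbitrarily small common shift of $\beta_1$ and $\beta_2$ makes $\psi/\pi$ rational, which leads to one of the first two cases. Since $E_0$ is continuous, $E_0=1$ here as well.

\section{Proof of Theorem~\ref{thm:shear}}\label{ap:shear}

For the shear,
\[
g_1(c)=\frac{1-2ct+t^2}{1-c^2},\qquad g_2(c)=\frac1{1-c^2}.
\]
If $t\ge\sqrt2$, the choice $c=1/t$ gives $g_2\le g_1=t^2$. So $r\ge1/t=1/\Amax$, and Lemma~\ref{lem:basic} applies.

Now let $t=2\sin\theta$ with $0<\theta<\pi/4$. At $c=t/2$, both $g_1$ and $g_2$ equal $1/\cos^2\theta$. The function $g_2$ increases for $c>t/2$, and by \eqref{eq:gprime} the function $g_1$ decreases for $c<t/2$. Hence $r=\cos\theta=\sqrt{1-t^2/4}$.

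Formula \eqref{eq:angles} holds with $\rho=\cos\theta$ and
\[
(\alpha_1,\alpha_2,\beta_1,\beta_2)=(0,\ \tfrac\pi2-\theta,\ \theta,\ \tfrac\pi2).
\]
Thus $\alpha=\beta=\frac\pi2-\theta$ and $\psi=2\theta$, so
\[
D_n=\big[\cos((4n+2)\theta)+\cos2\theta\big]\big[1-\cos((4n+2)\theta)\big].
\]
Let $n$ be the first index with $(4n+2)\theta\ge\pi-2\theta$. All earlier terms are positive. Since $(4n+2)\theta<\pi+2\theta$, we have $D_n\le0$, with equality exactly when $(4n+4)\theta=\pi$. So the orbit condition holds if and only if $\theta=\pi/(4m)$ for an integer $m\ge2$. Theorem~\ref{thm:main} now gives part 1.

A rotation matrix has the form \eqref{eq:angles} with $\rho=1$ and $\alpha=\beta=\pi/2$. Then $D_n=\sin^2((2n+1)\psi)\ge0$ for all $n$, and Theorem~\ref{thm:main} gives part 2.

\section{Proof of Theorem~\ref{thm:eig}}\label{ap:eig}

\subsection{Almost Every Parallelogram}

The first claim follows from Lemma~\ref{lem:basic}. Suppose that $E=r<1/\Amax$. Then $E_0=r$, so $A$ has the form \eqref{eq:angles} and the orbit condition holds. By the three cases at the end of Appendix~\ref{ap:main}, either some $D_n$ vanishes, or $\psi/\pi$ is rational, or $\cos\alpha=0$. These conditions define a null set of parameters $(\rho,\alpha,\beta,\psi)$. The matrix $A$ is a smooth function of these four parameters, so it lies in a null set too.

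\subsection{Rhombi}

By scaling, assume $a^2+b^2=1$. The choice $c=0$ gives $r\ge1$. It remains to show that $u(x)\le1$ for all $u\in\mathcal U$ and $x\in P$.

If $|x_2|\ge b$, the horizontal chord of $P$ through $x$ has half-length $(1-b|x_2|)/a\le a$. Then \eqref{eq:line} gives $u(x)<1$. The case $|x_1|\ge a$ is symmetric.

Otherwise, define $\gamma>0$ by
\[
\frac1\gamma=\frac1{a^2-x_1^2}+\frac1{b^2-x_2^2}\ \ge\ \frac1{a^2}+\frac1{b^2}.
\]
Write $\xi=z_1^2-a^2$ and $\eta=z_2^2-b^2$, and let
\[
\Sigma(w)=\{z\in\C^2:\xi+\eta=w^2,\ \xi\eta=-\gamma w^2\}.
\]
These finite sets depend continuously on $w$ and have an algebraic graph. Also $x\in\Sigma(\ii\sqrt{1-|x|^2})$. For large $|w|$, one coordinate of $z\in\Sigma(w)$ is bounded and the other is $\pm w+O(1)$. So the growth hypothesis of Lemma~\ref{lem:curve} holds.

For $w=0$ we have $z=(\pm a,\pm b)\in\Omega$. For real $w\ne0$, the numbers $\xi$ and $\eta$ are real and have opposite signs. By symmetry, assume $\xi>0>\eta$. Then
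\[
-\frac1\eta-\frac1{b^2}=\frac1\xi+\frac1\gamma-\frac1{b^2}\ \ge\ \frac1\xi+\frac1{a^2}>0 .
\]
In particular $\eta>-b^2$, so $z$ is real. The same inequality gives
\[
\frac{a^4}{z_1^2}+\frac{b^4}{z_2^2}
=1-\Big(\frac1\xi+\frac1{a^2}\Big)^{-1}+\Big(-\frac1\eta-\frac1{b^2}\Big)^{-1}\le1 .
\]
Apply Jensen's inequality for $t\mapsto t^{-2}$ at the points $|z_1|/a$ and $|z_2|/b$, with the weights $a^2$ and $b^2$. It yields $(a|z_1|+b|z_2|)^{-2}\le1$, so $z\in\Omega$. Lemma~\ref{lem:curve} now gives $u(x)\le\sqrt{1-|x|^2}\le1$.

\end{document}
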